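# Exact Minimax Loss for Factor Scores in the Gaussian Network-linked Factor Model, and the Price of the Laplacian and Projection Penalties

Claude

*Autonomous unpublished manuscript*

Yu, He, Zhang and Zhu use an observed network to regularize a factor model with $p$ variables and $T$ periods, through a Laplacian or a Projection penalty. We determine how far their estimates of the factor scores can be improved when the errors are i.i.d. Gaussian with known variance, the number of factors is fixed, and $\log p=o(T)$. For every network and every factor strength, we find the asymptotic minimax loss, constant included, over classes defined by the low-frequency energy of the loadings. A data-driven penalty attains it in polynomial time, to any fixed relative accuracy. For $p\ge T$ and oracle tuning, the Laplacian penalty loses at most a factor of order $\sqrt{p/T}$, and the Projection penalty at most a factor of order $\log(ep/T)$. Weak factors attain both orders as $p/T\to\infty$. On some networks a factor can be estimated consistently although both penalties, under every tuning, return estimates nearly orthogonal to it.

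**Keywords:** Factor model; Minimax lower bound; Network; Penalty; Weak factors.

## 1 Introduction

Factor models summarize a large panel by a few latent series. When the factors are pervasive, principal component analysis (PCA) estimates them consistently [2]. When they are weak, PCA undergoes a phase transition, below which its output is asymptotically orthogonal to the truth [4, 9, 13].

Information on the loadings can help. Projected PCA [8] uses covariates, and [19] combines a network with the panel in a joint quasi-likelihood. Yu, He, Zhang and Zhu [17] penalize the loadings in the eigenbasis of the network Laplacian. They prove upper bounds for pervasive factors, but no lower bound, and they compare their two penalties analytically in one special design. They also mention a penalty with one parameter per eigenvector, which they set aside as too hard to tune. We ask what the best estimator achieves in their model, and what is lost by using their two penalties.

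The closest results concern heteroscedastic noise. Hong, Fessler and Balzano [10] derived the optimal weights for weighted PCA. Behne and Reeves [3] proved these weights Bayes optimal for rank one and finitely many groups, and Zhang and Mondelli [18] treated general known covariances. After a change of variables, our equation (4.1) and our oracle weights are theirs. These papers assume proportional dimensions and random coefficients with known variances. For deterministic structured subspaces, [5] gives minimax rates without constants. Neither kind of result settles our question, because the loadings here are deterministic and unknown, and the two penalties lose unbounded factors only when $p/T\to\infty$.

Our contributions are as follows. All assume i.i.d. Gaussian errors of known variance, a fixed number of factors and $\log p=o(T)$.

- Firstly, we identify the minimax loss through a concave majorant of the loading energy. The result has relative error $o(1)$, uniformly from undetectable to pervasive factors.
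- Secondly, we find the order of the worst-case inefficiency of each penalty of [17].
- Thirdly, we tune the general penalty from the data, over a grid of polynomial size. For $p\ge T^2$, no grid of size $p^{o(1)}$ can do this.
- Finally, we estimate the number of factors. For bounded energy profiles the estimator works down to the exact threshold.

Our error assumption is stronger than that of [17], while we need none of its assumptions on the loadings.

We write $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Products, ratios and powers of vectors are coordinatewise, and $1_{[m]}$ is the indicator of the first $m$ coordinates. Constants $c,C>0$ may change between lines. They depend only on the number of factors and on the fixed accuracy parameters.

Sections 2 and 3 describe the model and the estimators. Section 4 gives the minimax theory and compares the penalties, Section 5 treats tuning, and Section 6 concludes. Proofs are in the Appendix.

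## 2 Model Setting

### 2.1 Preliminary

We observe the $T\times p$ matrix
$$X=FB^\top+E,\qquad F^\top F=TI_r,$$
where the scores $F$ and the $p\times r$ loading matrix $B$ are unknown. Estimators are normalized by $\hat F^\top\hat F=TI_r$. The loss is
$$\ell(\hat F)=\frac1{rT}\min_{H\in\mathbb R^{r\times r}}\|\hat F-FH\|_F^2\in[0,1].$$
It is the mean squared sine of the principal angles between the two factor spaces, so it is symmetric in $\hat F$ and $F$.

### 2.2 The network profile of the loadings

Let $U\operatorname{diag}(\tau_1,\dots,\tau_p)U^\top$ be a fixed spectral decomposition of the network Laplacian, with $0=\tau_1\le\dots\le\tau_p$. This reverses the order used in [17]. Let $P_m$ project onto the first $m$ eigenvectors, and put
$$N_B(m)=T\lambda_r(B^\top P_mB),\qquad m=0,\dots,p.$$
Every unit combination of the columns of $\sqrt TB$ has energy at least $N_B(m)$ in the $m$ smoothest directions.

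Let $\bar N_B$ be the least concave majorant of $N_B$ on $[0,p]$. The *profile* of $B$ is its sequence of slopes,
$$s_j(B)=\bar N_B(j)-\bar N_B(j-1).$$
Since $N_B$ is nondecreasing and vanishes for $m<r$, the profile satisfies
$$s_1=\dots=s_r\ge s_{r+1}\ge\dots\ge s_p\ge0.\tag{2.1}$$

For a sequence $s$ write $S_m=s_1+\dots+s_m$. For $s$ satisfying (2.1), define
$$\Theta(s)=\{B:\bar N_B(m)\ge S_m\text{ for all }m\},\qquad \Theta_0(s)=\{B:N_B(m)\ge S_m\text{ for all }m\ge r\}.$$
Then $\Theta_0(s)\subset\Theta(s)$. Every $B$ belongs to $\Theta(s(B))$, whether or not the network is informative.

## 3 Penalized estimation

Let $\tilde b_j$ be the $j$-th row of $U^\top B$. The general penalized criterion of [17] is
$$\frac1{pT}\|X-FB^\top\|_F^2+\frac1p\sum_j\alpha_j\|\tilde b_j\|^2,\qquad \alpha_j\in[0,\infty].$$
Put $w_j=1/(1+\alpha_j)$ and $W=\operatorname{diag}(w)$. The minimizing scores $\hat F_w$ are $\sqrt T$ times the leading $r$ eigenvectors of
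$$M_w=XUWU^\top X^\top.$$
We allow any nonzero $w\ge0$, since its scale does not affect $\hat F_w$. Constant weights give PCA.

The *Laplacian penalty* has $w_j=1/(1+\alpha\tau_j)$. The *Projection penalty* has $w_j=1$ for $j\le m$ and $w_j=1/(1+\alpha)$ for $j>m$. We allow all $\alpha\in[0,\infty]$ and $1\le m\le p$.

## 4 Theoretical results

### 4.1 Assumptions

**Assumption A.** The number $r\le p$ is fixed, $T\to\infty$, and $\log p=o(T)$.

**Assumption B.** The entries of $E$ are independent $\mathcal N(0,1)$ variables.

The matrices $F$ and $B$ are deterministic. Random factors independent of $E$ are covered by conditioning. We take $r\ge1$ except in Section 5.2. All limits are uniform in the network, in $s$, and in $(F,B)$.

Assumption B is a special case of the error model of [17], so our lower bound also holds over that larger error class.

### 4.2 The exact minimax loss

Define
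$$G_s(q)=\sum_{j=1}^p\frac{s_j^2}{1+qs_j}.$$
If $\|s\|^2\le T$, set $R(s)=1$. Otherwise let $R(s)$ be the unique $g\in(0,1)$ with
$$g\,G_s(1-g)=T.\tag{4.1}$$

**Theorem 4.1.** *Suppose Assumptions A and B hold and $s$ satisfies (2.1). For every $\delta\in(0,1)$,*
$$\inf_{\hat F}\ \sup_{F,\ B\in\Theta_0(s)}\mathbb P\{\ell(\hat F)\ge(1-\delta)R(s)\}\to1,$$
*where the infimum is over all estimators.*

**Theorem 4.2.** *Suppose Assumptions A and B hold, and fix $\delta>0$. With probability tending to one, the oracle penalty $\alpha_j=1/s_j(B)$ has loss at most $(1+\delta)R(s(B))$.*

Theorem 5.1 removes the oracle, and Lemma A.1 gives $R(s(B))\le R(s)$ on $\Theta(s)$. Hence **$R(s)$ is the asymptotic minimax loss, in probability, on every class between $\Theta_0(s)$ and $\Theta(s)$.**

For $r=1$ this applies to each loading vector $b_0$ separately. The minimax loss over $\{b:\|P_mb\|\ge\|P_mb_0\|\text{ for all }m\}$ is $R(s(b_0))$.

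As an example, let $r=1$ and let the network consist of $k$ fully connected sectors. Suppose $\|b\|^2\ge\theta$ and the sector means carry energy at least $\pi\theta$, where $k/p\le\pi\le1$. The corresponding $s$ has two levels, and $R(s)<1$ exactly when
$$T\theta^2\left\{\frac{\pi^2}{k}+\frac{(1-\pi)^2}{p-k}\right\}>1.$$
For fixed $\pi$ and $k\ge T$, the critical strength falls from $\sqrt{p/T}$ to order $\sqrt{k/T}$.

For pervasive factors and $p\ge T$, Lemmas A.1 and A.5 show that $R(s(B))\sim1/\lambda_r(B^\top B)$ and that PCA attains it. Under Assumption B, the minimax gain in the scores therefore comes from weak factors.

### 4.3 The price of the two penalties

**Theorem 4.3.** *Suppose Assumptions A and B hold, $p\ge T$, and $\delta>0$ is fixed. For every $B$ there are deterministic tuning parameters for which, with probability tending to one,*
$$\ell(\hat F_{lap})\le(1+\delta)\big(1+\sqrt{p/T}\big)R(s(B)),\qquad \ell(\hat F_{proj})\le4(1+\delta)\log(ep/T)\,R(s(B)).$$

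Neither order can be improved, even by tuning that uses the data and the true factor. We say that a family of weights *misses* the factor at level $\delta$ if, with probability tending to one, $\ell(\hat F_w)\ge1-\delta$ simultaneously for all its members.

**Theorem 4.4.** *Suppose Assumptions A and B hold, $r=1$ and $p/T\to\infty$. Fix $\delta\in(0,1)$.*

1. *On every network there is a loading vector with $R(s(b))\le C/\log(p/T)$ for which the Projection family misses the factor at level $\delta$.*
2. *On every network with $0<\tau_p\le2\tau_2$ there is a loading vector with $R(s(b))\le C\sqrt{T/p}$ for which the Laplacian family misses the factor at level $\delta$. On these networks the Laplacian family also misses the factor of part 1.*

The condition in part 2 holds with high probability for the dense Erdős–Rényi networks simulated in [17]. It also holds when variables are cross-classified in a square table and linked whenever they share a row or a column.

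The examples use weak factors, so they do not contradict the theorems of [17]. That paper likens its penalties to ridge and principal component regression, and in regression the latter is always within a constant factor of the former [7]. Here the Projection penalty also has the better worst case, but it is not within a constant factor of the optimum.

## 5 Tuning parameters

### 5.1 A loss estimate for the general penalty

Given weights $w$ and $0<t<1/\max_jw_j$, define
$$a_j(t)=\frac{tw_j}{1-tw_j},\qquad \Lambda(t)=\frac{T+\sum_ja_j(t)}t.$$
Call $a\ge0$ *$\epsilon$-regular* if $\|a\|_\infty\le1/\epsilon$ and $\|a\|^2\le(1-\epsilon)T$. Let $t_\epsilon$ be the largest $t$ for which $a(t)$ is $\epsilon$-regular. On $(0,t_\epsilon]$ the function $\Lambda$ decreases strictly from $+\infty$.

An eigenvalue of $M_w$ is *separated* if it equals $\Lambda(t)$ for some $t\le t_\epsilon$. Call $w$ *admissible* if the leading $r$ eigenvalues are separated. Write them as $\Lambda(\hat t_k)$, with unit eigenvectors $\hat f_k$, and set
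$$\hat\ell(w)=\frac1{rT}\sum_{k=1}^r\hat t_k^{\,2}\,\|WU^\top X^\top\hat f_k\|^2.$$

Fix $\delta\in(0,0.1]$ and put $\epsilon=\delta/4$. Define
$$\mathcal M=\{\min(\lfloor(1+\delta)^k\rfloor,p):k\ge0\},\qquad \mathcal V=\{0\}\cup\big(\{(1+\delta)^k/p:k\ge0\}\cap[0,p/\delta^2]\big).$$
The grid $\mathcal W$ consists of the weights $s/(1+s)$, where $s\ne0$ is nonincreasing, takes values in $\mathcal V$, and has $s_m>s_{m+1}$ only for $m\in\mathcal M$. Its size is at most
$$2^{|\mathcal M|+|\mathcal V|}\le(p/\delta)^{C/\delta}.$$
Let $\hat w$ minimize $\hat\ell$ over the admissible members of $\mathcal W$. If there are none, use PCA.

**Theorem 5.1.** *Under Assumptions A and B, with probability tending to one,*
$$\ell(\hat F_{\hat w})\le(1+8\delta)R(s(B)).$$
*Moreover, $\hat\ell(w)/\ell(\hat F_w)\to1$ in probability, uniformly over the admissible $w\in\mathcal W$.*

Each candidate needs one eigendecomposition and $r$ scalar root searches. Geometric grids for monotone oracles are familiar from sequence models [6], and estimating the error of a singular vector from the data has a precedent in [12]. The next result shows that a large grid is necessary.

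**Theorem 5.2.** *Suppose Assumptions A and B hold, $r=1$ and $p/T\to\infty$. For every network and every deterministic family of $(p/T)^{o(1)}$ weight vectors, there are loadings with $R(s(b))\to0$ for which the family misses the factor at every fixed level.*

### 5.2 Specifying $r$

The "one step further" rule of [17] uses a penalty to widen the eigenvalue gap, and is supported there by simulations. In the same spirit, let $\hat r$ be the largest number of separated eigenvalues of $M_w$ over $w\in\mathcal W$.

**Theorem 5.3.** *Suppose Assumptions A and B hold.*

1. *For every $r\ge0$, $\mathbb P(\hat r\le r)\to1$. If $r\ge1$ and $R(s(B))\le1/(1+8\delta)$, then $\mathbb P(\hat r=r)\to1$.*
2. *If $\|s\|^2\le(1-\eta)T$ for a fixed $\eta>0$, no test of $r=0$ against $r=1$, $b\in\Theta_0(s)$, has both worst-case error probabilities tending to zero.*

If $s_1\le M$ and $\|s\|^2\ge(1+\eta)T$, then (4.1) gives $1-R(s)\ge\eta/(1+\eta+M)$, and part 1 applies for small $\delta$. For bounded profiles the threshold $\|s\|^2=T$ is therefore sharp.

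## 6 Conclusions and discussions

With i.i.d. Gaussian errors, the general penalty is asymptotically minimax for the factor scores and can be tuned from the data. Restricting it to the Laplacian or Projection form costs, in the worst case, a factor of order $\sqrt{p/T}$ or $\log(p/T)$.

Several questions remain. We have not treated the loadings or correlated errors. For $r>1$ our classes constrain the weakest combination of the factors, so they do not reward one factor for being stronger than another. The exponent of the grid grows like $1/\delta$, and we make no claim about numerical performance.

# Appendix

Section A proves the minimax and tuning results. Section B compares the penalties.

## A Proofs of Main Theorems

An event is *overwhelming* if it fails with probability at most $e^{-cT}$ for large $T$. We write $x=o_*(x')$ if $|x|\le\eta x'$ is overwhelming for every fixed $\eta>0$. By Assumption A, such statements survive a union bound over $p^{O(1)}$ cases.

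Put $\bar B=\sqrt TU^\top B$ and $n=T-r$. Given $F$, rotate the rows so that the columns of $F/\sqrt T$ are the first $r$ coordinate vectors. Then
$$XU=\begin{pmatrix}Y^\top\\ Z\end{pmatrix},\qquad Y=\bar B+\Gamma,$$
where $\Gamma$ ($p\times r$) and $Z$ ($n\times p$) are independent standard Gaussian matrices. For a unit vector $\omega\in\mathbb R^r$ write $\beta=\bar B\omega$ and $y=Y\omega$. Note that $\sum_{j\le m}\beta_j^2\ge N_B(m)$.

For $a\ge0$ put $A=\operatorname{diag}(a)$, $v=a/(1+a)$, $V=\operatorname{diag}(v)$, and
$$K(a)=(T+\operatorname{tr}A)I_n-ZVZ^\top.$$
This is an analogue of the Bethe Hessian [16]. When $a=a(t)$ we write $A_t$ and $K_t$. Then $V=tW$ and $K_t=t\{\Lambda(t)I-ZWZ^\top\}$. Direct calculation gives
$$a((1+\eta)t)=\frac{(1+\eta)a(t)}{1-\eta a(t)},\qquad \Lambda'(t)=-\frac{T-\|a(t)\|^2}{t^2}.\tag{A.1}$$
Thus $a(t)/t$ is nondecreasing. Also, there is $\eta_\epsilon\in(0,1)$ such that $a((1+\eta_\epsilon)t)$ is $\epsilon$-regular whenever $a(t)$ is $2\epsilon$-regular.

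For diagonal $D$ with $\|D\|\le C$ and $\|D\|_F^2\le CT$, Bernstein's inequality and a $1/4$-net of the sphere show that
$$\|ZDZ^\top-(\operatorname{tr}D)I\|\le C'T\quad\text{overwhelmingly}.\tag{A.2}$$
In particular, $\|ZV\|\le\|ZA\|\le C\sqrt T$ overwhelmingly for regular $a$.

**Lemma A.1.** *Let $s,s'$ be nonnegative and nonincreasing, and let $\kappa\ge1$.*

1. *If $G_{s'}(q)\ge G_s(q)/\kappa$ at $q=1-R(s)$, then $R(s')\le\kappa R(s)$.*
2. *$G_{s/\kappa}\ge G_s/\kappa^2$. If $S'_m\ge S_m$ for all $m$, then $G_{s'}\ge G_s$.*
3. *$T/(T+S_p)\le R(s)\le T/G_s(1)$. For constant $s$, $R(s)=\min\{1,\ T(p+S_p)/(S_p(T+S_p))\}$.*

*Proof.* Let $g=R(s)$. Part 1 is trivial if $\kappa g\ge1$. Otherwise
$$\kappa gG_{s'}(1-\kappa g)\ge\kappa gG_{s'}(1-g)\ge T,$$
and the left side of (4.1) is increasing in $g$. The first claim of part 2 is immediate. The second is the weak majorization inequality for the increasing convex function $x^2/(1+qx)$. Part 3 follows from $G_s(1)\le G_s(q)\le S_p/q$, and from solving (4.1) for constant $s$. ∎

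**Lemma A.2.** *There is $c_0=c_0(\epsilon)\in(0,1)$ such that $K(a)\succeq c_0TI$ overwhelmingly for each $\epsilon$-regular $a$.*

*Proof.* First let $a\ge0$ be any nonzero vector, and put $\mathcal K=\{k:k^\top Ak\le\operatorname{tr}A\}$. For every $z$,
$$z^\top Vz=\min_k\{\|z-k\|^2+k^\top Ak\}\le\operatorname{dist}^2(z,\mathcal K)+\operatorname{tr}A.$$

Let $\gamma$ be standard Gaussian. The centered variable $Q=\gamma^\top A\gamma-\operatorname{tr}A$ satisfies $\mathbb EQ^4\le15(\mathbb EQ^2)^2$. Hence
$$\mathbb P(\gamma\in\mathcal K)\ge\frac{(\mathbb EQ^2)^2}{4\mathbb EQ^4}\ge\frac1{60}.$$
Gaussian concentration then gives $\mathbb E\operatorname{dist}(\gamma,\mathcal K)\le3$.

If $h$ is the support function of $\mathcal K$, then
$$\max_{\|u\|=1}\operatorname{dist}(Z^\top u,\mathcal K)=\sup_{\|u\|=1,\ \|e\|\le1}\{u^\top Ze-h(e)\}.$$
The Sudakov–Fernique inequality [1, Theorem 2.2.3] says that, of two Gaussian processes with equal mean functions, the one with smaller increment variances has the smaller expected supremum. Here
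$$\|ue^\top-u'e'^\top\|_F^2\le\|u-u'\|^2+\|e-e'\|^2.$$
We may therefore compare with $u^\top\gamma'+e^\top\gamma-h(e)$, where $\gamma'$ is an independent standard Gaussian vector. Its expected supremum is at most $\sqrt T+3$. By concentration, with probability at least $1-e^{-x^2/2}$,
$$\lambda_1(ZVZ^\top)\le\operatorname{tr}A+(\sqrt T+3+x)^2.$$

Now let $a$ be $\epsilon$-regular, and take $w=v$ and $\eta=\eta_{\epsilon/2}$. Apply the last bound to $a(1+\eta)$ to get
$$\lambda_1(ZVZ^\top)\le\Lambda(1+\eta)+(\sqrt T+3+x)^2-T.$$
By (A.1), $\Lambda(1+\eta)\le T+\operatorname{tr}A-\eta\epsilon T/8$. Take $x$ to be a small multiple of $\sqrt T$. ∎

**Lemma A.3.** *Let $a$ be $\epsilon$-regular, let $\|d\|=1$, and put $K=K(a)$ and $\xi=K^{-1}Zd$. Then $\operatorname{tr}K^{-1}\to1$ in probability, and*
$$d^\top Z^\top\xi=d^\top(I+A)d+o_*(1),\tag{A.3}$$
$$(T-\|a\|^2)\|\xi\|^2=\|(I+A)d\|^2+o_*(1),\tag{A.4}$$
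$$\|d+VZ^\top\xi\|^2=T\|\xi\|^2+o_*(1).\tag{A.5}$$
*Fix $w$ and a subspace of dimension at most $r$. These statements, and $K\succeq cTI$, hold uniformly over $a=a(t)$ with $t\le t_\epsilon$ and over unit vectors $d$ in the subspace.*

*Proof. Step 1: means.* Let $z_j$ be the columns of $Z$, and put $K_j=K+v_jz_jz_j^\top$, which is independent of $z_j$. Define
$$\Omega=\{K\succeq c_0TI\}\subset\Omega_j=\{K_j\succeq c_0TI\},\qquad \theta=1_\Omega\operatorname{tr}K^{-1},\qquad\theta_j=1_{\Omega_j}\operatorname{tr}K_j^{-1}.$$
On $\Omega$ we have $|\theta-\theta_j|\le Cv_j\|z_j\|^2/T^2$, so $\mathbb E(\theta-\theta_j)^2\le Cv_j^2/T^2+Ce^{-cT}$. The Efron–Stein inequality gives $\operatorname{Var}\theta=O(1/T)$.

Write $\bar\theta=\mathbb E\theta$, and set
$$\pi_j=1_\Omega z_j^\top K^{-1}z_j,\qquad \pi_j^0=1_{\Omega_j}z_j^\top K_j^{-1}z_j,\qquad\nu_j=\mathbb E\pi_j.$$
Then $\mathbb E\pi_j^2\le C$, $\operatorname{Var}\pi_j^0=O(1/T)$, and $\mathbb E\pi_j^0=\mathbb E\theta_j=\bar\theta+O(v_j/T+e^{-cT})$. The resolvent identity gives $\pi_j=1_\Omega\pi_j^0+v_j\pi_j^0\pi_j$. Hence
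$$\nu_j=\bar\theta+v_j\bar\theta\nu_j+O(v_jT^{-1/2}+e^{-cT}).\tag{A.6}$$

Taking the trace of $KK^{-1}$ gives
$$n\mathbb P(\Omega)=(T+\operatorname{tr}A)\bar\theta-\sum_jv_j\nu_j.$$
Multiply (A.6) by $a_j$, use $a_j(1-v_j)=v_j$, and sum over $j$. Together with the trace identity, this yields
$$(\bar\theta-1)\Big(T-\sum_ja_jv_j\nu_j\Big)=O(\sqrt T).$$

Suppose $|\bar\theta-1|\le\eta$ for a small fixed $\eta$. Then (A.6) gives $\nu_j=(1+a_j)(1+O(\eta)+o(1))$. The second factor above is then at least $\epsilon T/2$, so $\bar\theta=1+O(T^{-1/2})$.

At $a=0$ we have $\bar\theta=n/T$. Along the segment from $0$ to $a$, the function $\bar\theta$ is continuous, because $\det(K-c_0TI)\ne0$ almost surely. It therefore cannot leave $[1-\eta,1+\eta]$. Thus $\bar\theta\to1$, and $\nu_j=1+a_j+o(1)$ uniformly in $j$.

*Step 2: concentration.* Let $\varphi=d^\top Z^\top K^{-1}Zd$. Changing the sign of a column of $Z$ preserves $K$, so $\mathbb E1_\Omega\varphi=\sum_jd_j^2\nu_j$. The set
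$$\Omega\cap\{\|ZV\|\le C\sqrt T,\ \|Zd\|\le2\sqrt T\}$$
is convex and overwhelming. On it, $\varphi$ is bounded, and its gradient $2\xi d^\top+2\xi\xi^\top ZV$ has Frobenius norm at most $C/\sqrt T$. Extend $\varphi$ to a bounded function with the same Lipschitz constant. The mean changes by $o(1)$, and Gaussian concentration proves (A.3).

*Step 3: differentiation.* Let $e=a(1+a)$ or $e=a^2$. For small fixed $x>0$, the vector $a+xe$ is $\epsilon/2$-regular. By (A.2), overwhelmingly,
$$\|K(a+xe)-K-xK'\|\le Cx^2T,\qquad\|K'\|\le CT,$$
where
$$K'=\Big(\sum_je_j\Big)I-Z\operatorname{diag}\{e/(1+a)^2\}Z^\top.$$
The bound on $K'$ also uses $\sum_je_j\{1-(1+a_j)^{-2}\}\le CT$.

Replacing $a$ by $a+xe$ therefore changes $\varphi$ by $-x\xi^\top K'\xi+O(x^2)$. By (A.3), the change also equals $x\sum_je_jd_j^2+o_*(1)$. Since $x$ is arbitrarily small, with $\rho=Z^\top\xi$ we obtain
$$\sum_j\frac{e_j\rho_j^2}{(1+a_j)^2}=\|\xi\|^2\sum_je_j+\sum_je_jd_j^2+o_*(1).$$

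For $e=a(1+a)$ the left side is $\rho^\top V\rho$. Substituting into $\varphi=(T+\operatorname{tr}A)\|\xi\|^2-\rho^\top V\rho$ proves (A.4).

For $e=a^2$ we get $\|V\rho\|^2=\|a\|^2\|\xi\|^2+\|Ad\|^2+o_*(1)$. Polarizing (A.3) gives $d^\top V\rho=d^\top Ad+o_*(1)$. Expanding the square and using (A.4) proves (A.5).

*Step 4: uniformity.* The expressions in (A.3)–(A.5) are quadratic forms in $d$, so finitely many vectors control the subspace. Rescale $w$ so that $t_\epsilon=1$. By (A.2), $K_t$ is overwhelmingly $CT$-Lipschitz in $t\in[0,1]$. A finite grid in $t$ then gives $K_t\succeq c_0TI/2$ for all $t$. All quantities in the lemma are now overwhelmingly $C$-Lipschitz in $t$, and a finite grid suffices again. ∎

The Schur complement of the block $-K_t$ in $t\{M_w-\Lambda(t)I\}$ is
$$\Psi_t=tY^\top WY-(T+\operatorname{tr}A_t)I_r+t^2Y^\top WZ^\top K_t^{-1}ZWY.$$
When $K_t\succ0$, the number of eigenvalues of $M_w$ that are at least $\Lambda(t)$ equals the number of nonnegative eigenvalues of $\Psi_t$. In particular, at most $r$ eigenvalues are separated, overwhelmingly.

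**Lemma A.4.** *Fix $w$ and $t_1\le t_\epsilon$, and let $\bar v=\|t_1W\|$. Uniformly over $t\le t_1$ and unit $\omega$,*
$$y^\top A_t^iy=\langle a(t)^i,1+\beta^2\rangle+o_*\big(\bar v^{\,i-1}\{T+\langle a(t),\beta^2\rangle\}\big),\quad i=1,2,\tag{A.7}$$
$$\omega^\top\Psi_t\omega=(1+o_*(1))\langle a(t),\beta^2\rangle-T+o_*(T).\tag{A.8}$$
*Let $\hat f$ be a unit eigenvector with separated eigenvalue $\Lambda(t)$. Let $\vartheta$ be its angle with the factor space, and $\omega$ the direction of its projection on that space. Then*
$$\langle a(t),\beta^2\rangle=(1+o_*(1))T,\qquad\tan^2\vartheta=(1+o_*(1))\frac{\|A_ty\|^2}{T-\|a(t)\|^2},\tag{A.9}$$
$$T^{-1}\|tWU^\top X^\top\hat f\|^2=(1+o_*(1))\sin^2\vartheta.\tag{A.10}$$

*Proof.* Put $D=t_1W$, so that $\bar v\le1/(1+\epsilon)$ and $\|D\|_F^2\le T$. Let $Q$ be an orthonormal basis of the range of $D\bar B$. For fixed $\eta>0$, Gaussian and Bernstein bounds give
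$$\|Q^\top D^{k-1}\Gamma\|\le\eta k\bar v^{k-1}\sqrt T,\qquad\|\Gamma^\top D^k\Gamma-(\operatorname{tr}D^k)I\|\le\eta k\bar v^{k-1}T,$$
except with probability $Ce^{-ckT}$. They therefore hold overwhelmingly for all $k\ge1$. Insert them into
$$A_t=\sum_{k\ge1}(t/t_1)^kD^k,\qquad A_t^2=\sum_{k\ge2}(k-1)(t/t_1)^kD^k.$$
Since $\sqrt T\|tW\beta\|\le T+\langle a(t),\beta^2\rangle$, this proves (A.7).

Now condition on $Y$, and apply Lemma A.3 on the range of $WY$ with $d=tWy$. The identity $tw+t^2w^2(1+a(t))=a(t)$ gives
$$\omega^\top\Psi_t\omega=y^\top A_ty-\operatorname{tr}A_t-T+o_*(\|A_ty\|^2).$$
Together with (A.7), this is (A.8).

Finally, the eigenvector equation says that $\Psi_t\omega=0$ and $\hat f=\cos\vartheta\,(\omega,\xi)$, with $\xi=K_t^{-1}Zd$. Hence $\tan^2\vartheta=\|\xi\|^2$ and $tWU^\top X^\top\hat f=\cos\vartheta\,(d+VZ^\top\xi)$. Now use (A.8) with $t_1=t_\epsilon$, (A.4) and (A.5). ∎

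We say that a nonnegative nonincreasing sequence $s$ *fits* $B$ if $N_B(m)\ge S_m$ whenever $s_m>s_{m+1}$, where $s_{p+1}=0$. Summation by parts then gives, for every unit $\omega$ and every nondecreasing $\psi$ with $\psi(0)=0$,
$$\sum_j\psi(s_j)\beta_j^2\ge\sum_j\psi(s_j)s_j.\tag{A.11}$$

**Lemma A.5.** *Suppose $s$ fits $B$ and $R(s)\le1-2\epsilon$. Then $w=s/(1+s)$ is overwhelmingly admissible, and $\ell(\hat F_w)\le(1+o_*(1))R(s)$.*

*Proof.* Put $g=R(s)$, $q=1-g$, and $a^0=a(g)=gs/(1+qs)$. Equation (4.1) gives
$$\langle a^0,s\rangle=T,\qquad\langle(a^0)^2,1+qs\rangle=gT.\tag{A.12}$$
Also $a^0\le g/q$. Thus $a^0$ is $2\epsilon$-regular, and $t_1=(1+\eta_\epsilon)g\le t_\epsilon$.

For $t\ge g$, (A.11) gives $\langle a(t),\beta^2\rangle\ge(t/g)T$. By (A.8), $\Psi_{t_1}\succ0$ overwhelmingly, which proves admissibility. By (A.9), each of the leading $r$ eigenvalues has parameter $\hat t\le(1+o_*(1))g$.

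Fix one of these eigenvalues. Put $t=\min(\hat t,g)$ and $a=a(t)$. Then $a(\hat t)=(1+o_*(1))a$ coordinatewise, and $\langle a,\beta^2\rangle=T+o_*(T)$.

Let $\mu=2qt/(1-t)\le2g$. The function $\mu x-qx^2$ increases on $[0,t/(1-t)]$, and this interval contains every $a_j=ts_j/\{1+(1-t)s_j\}$. Hence (A.11) and (A.12) give
$$\langle a^2,1+q\beta^2\rangle\le\langle a^2,1+qs\rangle+\mu\langle a^0-a,s\rangle+o_*(gT).$$
Since $t\le g$, both $a^0(1+qs)$ and $a(1+qs)$ are at least $\mu s/2$. Therefore
$$\mu s(a^0-a)\le\{(a^0)^2-a^2\}(1+qs).$$
By (A.12), it follows that $\langle a^2,1+q\beta^2\rangle\le gT+o_*(gT)$. The same bound holds with $a(\hat t)$ in place of $a$, and rearranges to
$$q\langle a(\hat t)^2,1+\beta^2\rangle\le g\{T-\|a(\hat t)\|^2\}+o_*(gT).$$

Now apply (A.7), with $\bar v\le2g$, and (A.9). They give $\tan^2\vartheta\le(1+o_*(1))g/q$, so $\sin^2\vartheta\le(1+o_*(1))g$. The loss is the average of these $r$ squared sines. ∎

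**Proof of Theorem 4.1.** We use a Gaussian prior in the manner of Pinsker [15], and treat the posterior as a spherical spin system [11].

*Step 1: reduction.* If $R(s)>1-\delta/2$, add a constant to $s$ until $R(s)=1-\delta/2$. This shrinks $\Theta_0(s)$. It therefore suffices to prove the bound $(1-\delta/2)R(s)$ when $R(s)\le1-2\epsilon$, with $\epsilon=\delta/4$.

Fix a small $\eta>0$, and put
$$\sigma=(1+\eta)s,\quad g=R(\sigma),\quad q=1-g,\quad w=\frac\sigma{1+\sigma},\quad a^0=\frac{g\sigma}{1+q\sigma}.$$
Lemma A.1 gives $R(s)/(1+\eta)^2\le g\le R(s)$.

*Step 2: the prior.* Let $F/\sqrt T=(f_1,\dots,f_r)$ be a uniformly distributed orthonormal frame. Independently, let the rows $\bar b_j$ of $\bar B$ be independent $\mathcal N(0,\sigma_jI_r)$. We claim that
$$\mathcal A=\Big\{B\in\Theta_0(s),\ \ \Big|\sum_ja_j^0\bar b_{jk}^2-T\Big|\le2\eta T\text{ for all }k\Big\}$$
has probability bounded away from zero.

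Write $\Sigma_m=\sigma_1+\dots+\sigma_m$. Let $m_0\ge r$ be a large constant, or $p$ if that is smaller. Since $\sigma_1=\dots=\sigma_r\in[\Sigma_{m_0}/m_0,\Sigma_{m_0}]$, the event
$$\Big\|\sum_{j\le r}\bar b_j\bar b_j^\top-\Sigma_{m_0}I\Big\|+\sum_{r<j\le m_0}\|\bar b_j\|^2\le\eta\Sigma_{m_0}/4$$
has probability at least $c(r,m_0,\eta)>0$.

Monotonicity gives $\sigma_j\le\Sigma_j/j$ and $a_j^0\sigma_j\le T/j$. Apply the Hájek–Rényi inequality entrywise, and Chebyshev's inequality. With probability at least $1/2$, for all $m>m_0$ and all $k$,
$$\Big\|\sum_{m_0<j\le m}(\bar b_j\bar b_j^\top-\sigma_jI)\Big\|\le\eta\Sigma_m/4,\qquad\Big|\sum_{j>m_0}a_j^0(\bar b_{jk}^2-\sigma_j)\Big|\le\eta T.$$
Indeed, the failure probability is at most $C(r)\eta^{-2}\sum_{m_0<j\le p}j^{-2}$.

The two events are independent. Together they give $N_B(m)\ge(1-\eta/2)\Sigma_m\ge S_m$ for $m\ge r$. They also give the second condition of $\mathcal A$ for large $T$, because
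$$0\le\sum_{j\le m_0}(a_1^0-a_j^0)\sigma_j\le\sum_{j\le m_0}(g/q-a_j^0)\sigma_j\le m_0/q^2.$$
This proves the claim.

*Step 3: the spectrum of the posterior.* Fix $k$, and let $\mathcal F_k$ be generated by $X$ and $(f_l)_{l\ne k}$. Given $F$, the columns of $XU$ are independent $\mathcal N(0,I+\sigma_jFF^\top/T)$. So, given $\mathcal F_k$, the vector $f_k$ has density proportional to $\exp(f^\top M_wf/2)$ on the unit sphere orthogonal to $(f_l)_{l\ne k}$.

Let $\lambda_1\ge\dots\ge\lambda_{n+1}$ be the eigenvalues of $M_w$ compressed to that subspace. The Schur complement of this compression is $(\Psi_t)_{kk}$. For small $\eta$ we have $(1+4\eta)g\le t_\epsilon$. On $\mathcal A$, (A.8) shows that $(\Psi_t)_{kk}$ is overwhelmingly negative at $t=(1-4\eta)g$ and positive at $t=(1+4\eta)g$. Thus $\lambda_1=\Lambda(t)$ for some $t$ between these values.

Now $\lambda_1I-ZWZ^\top=K_t/t$. By interlacing and Lemma A.3,
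$$\lambda_1-\lambda_2\ge cT/g,\qquad \hat g:=\sum_{i\ge2}\frac1{\lambda_1-\lambda_i}=t\operatorname{tr}K_t^{-1}+O(g/T).$$
Hence the $\mathcal F_k$-measurable event
$$\mathcal G_k=\{\lambda_1-\lambda_2\ge cT/g,\ |\hat g/g-1|\le5\eta\}$$
satisfies $\mathbb P(\mathcal A\setminus\mathcal G_k)\to0$.

*Step 4: the spread of the posterior.* Work conditionally on $\mathcal F_k$, on the event $\mathcal G_k$. Let $\zeta$ be the component of $f_k$ orthogonal to the leading eigenvector of the compression. Let $\mathbb Q$ be the centered Gaussian law with variances $1/(\lambda_1-\lambda_i)$ along the other eigenvectors. The posterior density of $\zeta$ with respect to $\mathbb Q$ is proportional to
$$h(\zeta)=1\{\|\zeta\|<1\}(1-\|\zeta\|^2)^{-1/2}.$$

For small $\eta$ we have $\hat g\le1-\epsilon$, so Markov's inequality gives $\mathbb E_{\mathbb Q}h\ge\epsilon$. Under $\mathbb Q$, $\log\|\zeta\|^2$ is the sum of $\log\chi_n^2$ and an independent variable, so its density is at most $C\sqrt T$. Consequently $\mathbb E_{\mathbb Q}h^{3/2}\le C\sqrt T$.

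Let $\Pi$ project onto those vectors in the support of $\mathbb Q$ that are orthogonal to $\hat F$. This removes at most $r$ dimensions, so
$$\mathbb E_{\mathbb Q}\|\Pi\zeta\|^2\ge(1-5\eta)g-Cg/T.$$
All variances under $\mathbb Q$ are at most $Cg/T$. Gaussian concentration gives
$$\mathbb Q\{\|\Pi\zeta\|^2<(1-6\eta)g\}\le e^{-cT}.$$
By Hölder's inequality, the posterior probability of this event is at most $CT^{1/3}e^{-cT/3}$.

The squared distance from $f_k$ to the span of $\hat F$ is at least $\|\Pi\zeta\|^2$, and the loss is the average of these squared distances over $k$. Since $\mathbb P(\mathcal A)\ge c$,
$$\mathbb P\{\ell(\hat F)<(1-6\eta)g\mid\mathcal A\}\to0$$
uniformly over estimators. Choose $\eta$ with $(1-6\eta)/(1+\eta)^2\ge1-\delta/2$. ∎

**Proof of Theorem 4.2.** The claim is trivial if $(1+\delta)R(s(B))\ge1$. The majorant $\bar N_B$ touches $N_B$ at its kinks and at $p$, so $s(B)$ fits $B$. In the remaining case apply Lemma A.5 with $2\epsilon=\delta/(1+\delta)$. ∎

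**Proof of Theorem 5.1.** The statement about $\hat\ell$ follows from (A.10) and a union bound.

Put $s=s(B)$ and $q=1-R(s)$. Since $(1+\delta)^6\le1+8\delta$, we may assume $R(s)\le(1+\delta)^{-6}$. Then $q\ge\delta$ and $G_s(q)\ge T$. We construct a sequence $s''$ that fits $B$, has weights in $\mathcal W$ up to scale, and satisfies
$$G_{s''}(q)\ge G_s(q)/(1+\delta)^5.\tag{A.13}$$

If $S_p>p/\delta^2$, take $s''$ constant and equal to $S_p/p$. Then
$$G_{s''}(q)=\frac{S_p/q}{1+p/(qS_p)}\ge\frac{G_s(q)}{1+\delta}.$$

Otherwise, let $N'$ be the least concave majorant of $N_B$ restricted to $\{0\}\cup\mathcal M$. Its slopes $s'$ fit $B$. For each $m\ge1$ there is $m'\in\mathcal M$ with $m\le m'\le(1+\delta)m$, and
$$N'(m)\ge\frac m{m'}N'(m')\ge\frac{N_B(m)}{1+\delta}.$$
Thus $(1+\delta)N'\ge\bar N_B$, and Lemma A.1 gives $G_{s'}\ge G_s/(1+\delta)^2$.

Round the entries of $s'$ down to $\mathcal V$. The resulting $s''$ still fits $B$. Entries below $1/p$ contribute at most $1$ to $G_{s'}$, so $G_{s''}\ge(G_{s'}-1)/(1+\delta)^2$. This proves (A.13) for large $T$.

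Lemma A.1 now gives $R(s'')\le(1+\delta)^5R(s)\le1-2\epsilon$. By Lemma A.5, the corresponding candidate is admissible, with loss at most $(1+o_*(1))(1+\delta)^5R(s)$. Selection by $\hat\ell$ costs a further factor $1+o_*(1)$. ∎

**Proof of Theorem 5.3.** With probability tending to one, $K_{t_\epsilon}\succ0$ for all $w\in\mathcal W$, and then $\hat r\le r$. Under the stated condition, the admissible candidate just constructed gives $\hat r\ge r$.

Part 2 is a standard second moment argument, as in [14]. Let $f=F/\sqrt T$ be uniform on the sphere, and let $\beta_j=\pm\sqrt{s_j}$ with independent signs. Write $(f',\beta')$ for an independent copy. Under $r=0$, the likelihood ratio has second moment
$$\mathbb E\,e^{\langle f,f'\rangle\langle\beta,\beta'\rangle}\le\mathbb E\,e^{\|s\|^2\langle f,f'\rangle^2/2}\le(1-\|s\|^2/T)^{-1/2}\le\eta^{-1/2}.$$
Here we used that the even moments of $\sqrt T\langle f,f'\rangle$ are at most the Gaussian ones. By Cauchy–Schwarz, a test with vanishing size has vanishing average power. ∎

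## B Comparison of the penalties

**Proof of Theorem 4.3.** Put $s=s(B)$ and $g=R(s)$. Let $\kappa$ be $1+\sqrt{p/T}$ or $4\log(ep/T)$, as appropriate. We may assume $(1+\delta)\kappa g<1$. By Lemma A.5, it suffices to find $s'$ that fits $B$, has weights in the relevant family up to scale, and satisfies $R(s')\le\kappa g$.

For the Laplacian penalty take $\alpha=0$ and $s'_j=S_p/p$. Lemma A.1(3) gives
$$R(s')/g\le\min\{1+S_p/T,\ 1+p/S_p\}\le1+\sqrt{p/T}.$$

For the Projection penalty we have $g\le1/4$. Put $q=1-g$ and
$$G^*=\max_{1\le m\le p}\frac{S_m^2}{m+qS_m}.$$
The ratio is convex in $(m,S_m)$, so the maximum is attained at a kink of $\bar N_B$ or at $p$. For that $m$, the sequence $s'=(S_m/m)1_{[m]}$ fits $B$. It corresponds to $\alpha=\infty$ and has $G_{s'}(q)=G^*$.

Since $s_j\le S_j/j$, the $j$-th term of $G_s(q)$ is at most $G^*/j$. The first $T$ terms sum to at most $S_T/q\le G^*+T/q^2$. Hence
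$$T/g=G_s(q)\le G^*\log(ep/T)+T/q^2.$$
As $T/q^2\le T/(2g)$, we get $G^*\ge G_s(q)/\{2\log(ep/T)\}$. Apply Lemma A.1(1). ∎

In the rest of this section $r=1$, $p\ge T$, and $\beta=\sqrt TU^\top b$.

**Lemma B.1.** *Fix $\epsilon\in(0,1/3)$ and suppose $\|\beta\|^2=O(p)$. Consider a family of weights, normalized by $\max_jw_j=1$, that contains a $p^{-2}$-net of size $p^{O(1)}$ in the supremum norm. If every member satisfies*
$$\langle w,\beta^2\rangle\le(\epsilon/8)\sqrt T\|w\|,\tag{B.1}$$
*then the family misses the factor at level $3\epsilon$.*

*Proof.* Fix $w$ in the net. Put $t=t_\epsilon<1$, $a=a(t)$, $f=F/\sqrt T$ and $x=T/(2t)$. Since $a\le2tw/\epsilon$ and $t\|w\|\le\sqrt T$, condition (B.1) gives $\langle a,\beta^2\rangle\le T/4$. By (A.8), $\Psi_t+T/2<0$ overwhelmingly. That is,
$$\lambda_1(M_w+xff^\top)<\Lambda(t).$$

Apply (A.3) and (A.4) with $d$ the coordinate vector at which $a$ is largest. One of the two regularity constraints is tight at $t_\epsilon$, so
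$$\lambda_{\min}(K_t)\le\frac{\xi^\top K_t\xi}{\|\xi\|^2}=(1+o_*(1))\frac{T-\|a\|^2}{1+\|a\|_\infty}\le(1+o_*(1))\epsilon T.$$
Also $\lambda_1(M_w)\ge\lambda_1(ZWZ^\top)=\Lambda(t)-\lambda_{\min}(K_t)/t$. Therefore
$$\lambda_1(M_w+xff^\top)-\lambda_1(M_w)\le(2+o_*(1))\epsilon x.$$

This holds simultaneously on the net. Moving $w$ by at most $p^{-2}$, with $x$ fixed, changes the left side by at most $2p^{-2}\|X\|^2=o_p(1)$. For any leading unit eigenvector $\hat f$ of $M_w$, the left side is at least $x\langle\hat f,f\rangle^2$. So $\langle\hat f,f\rangle^2\le3\epsilon$ throughout the family, with probability tending to one. ∎

Both families of [17] have such nets. Each is a union of at most $p$ coordinatewise monotone curves in $[0,1]^p$, and each curve has $\ell_1$-length at most $p$.

We also need a bound on $R$. For nonincreasing $u\ge0$, summation by parts gives $\langle u,s(b)\rangle\ge\langle u,\beta^2\rangle$. If all $\beta_j^2\le1$, then $s(b)\le1$, and Lemma A.1(3) yields
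$$R(s(b))\le\frac{2T}{\|s(b)\|^2}\le\frac{2T\|u\|^2}{\langle u,\beta^2\rangle^2}.\tag{B.2}$$

**Proof of Theorem 4.4.** Put $\epsilon=\delta/3$ and $\kappa=\epsilon/32$.

For part 1, let $u_j=\min(1,\sqrt{T/j})$. Take $\beta_1=0$ and $\beta_j^2=\kappa u_j$ for $j\ge2$. Since $\|u\|^2\ge T\log(p/T)$, (B.2) gives $R(s(b))\le C/\log(p/T)$.

For every $m$ we have $\sum_{j\le m}\beta_j^2\le2\kappa\sqrt{Tm}$. A Projection weight has the form $w=c_11_{[m]}+c_21_{[p]}$ with $c_1,c_2\ge0$. Hence
$$\langle w,\beta^2\rangle\le2\kappa\sqrt T(c_1\sqrt m+c_2\sqrt p)\le4\kappa\sqrt T\|w\|,$$
which is (B.1).

For part 2, the condition $\tau_p\le2\tau_2$ gives $w_2\le2w_p\le2\|w\|/\sqrt p$ for every Laplacian weight. So (B.1) holds whenever $\beta_1=0$ and $\|\beta\|^2\le2\kappa\sqrt{pT}$. This covers the vector of part 1.

It also covers the vector whose only nonzero coordinate is given by $\beta_2^2=\kappa\sqrt{pT}$. For that vector $s_1=s_2=\beta_2^2/2$, so $R(s)\le T/G_s(1)\le C\sqrt{T/p}$. ∎

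**Proof of Theorem 5.2.** Let the family have $N$ members. Put $L=\lfloor\log_2(p/T)\rfloor$ and $\pi=\{\log(4N)/L\}^{1/2}$. Then $\pi\to0$ and $\pi\ge L^{-1/2}$.

Consider the index blocks $J_l=(2^{l-1}T,2^lT]$ for $1\le l\le L$. Put each $l$ into a set $\mathcal I$ independently with probability $\pi$. By Hoeffding's inequality, each member $w$ satisfies
$$\sum_{l\in\mathcal I}\|w_{J_l}\|\le2\pi\sqrt L\,\|w\|,$$
except with probability $(4N)^{-2}$. Since $\pi L\to\infty$, we can fix a set with $|\mathcal I|\ge\pi L/2$ for which this holds for all members.

Let $h=\pi^{-3/4}L^{-1/2}\le1$. Set $\beta_j^2=h\sqrt{T/|J_l|}$ for $j\in J_l$ with $l\in\mathcal I$, and $\beta_j=0$ otherwise. Then $\beta_j^2\le1$ and $\|\beta\|^2=O(\sqrt{pT})$. By Cauchy–Schwarz on each block,
$$\langle w,\beta^2\rangle\le2\pi^{1/4}\sqrt T\|w\|.$$
So Lemma B.1 applies for every fixed $\epsilon$.

Finally, take $u=\sum_{l\in\mathcal I}|J_l|^{-1/2}1_{[2^lT]}$ in (B.2). We have
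$$\|u\|^2=2\sum_{l,l'\in\mathcal I}2^{-|l-l'|/2}\le12|\mathcal I|,\qquad\langle u,\beta^2\rangle\ge h\sqrt T\,|\mathcal I|.$$
Hence $R(s(b))\le24/(h^2|\mathcal I|)\le48\sqrt\pi\to0$. ∎
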